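\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tr}{\operatorname{tr}}

\title{Tempering is necessary in Bayesian 1-bit matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1-bit matrix completion, a low-rank $d\times d$ matrix is estimated from $n$ binary observations of its entries. For a fixed rank, the fractional posterior of order $\alpha<1$ is known to concentrate at the optimal rate $d/n$, up to a logarithm, under a low-rank factorization prior and under a spectral scaled Student prior. The known bounds diverge as $\alpha\to1$. We show that this is not an artifact of the proofs. Under both priors, with uniform sampling and a well-specified model, the ordinary posterior is inconsistent at a bounded matrix of rank three when $n$ lies between $d$ and $d^{3/2}$, up to logarithmic factors. More generally, its worst-case rate over bounded matrices of sufficiently large fixed rank is $\min(1,d^{3/2}/n)$, again up to logarithms. The upper bound holds for every prior that satisfies the usual prior mass condition. The lower bound holds for every orthogonally invariant prior that does not penalize weak singular values too heavily. We also show that the factor $1/(1-\alpha)$ in the existing bounds is sharp for a range of $\alpha$ close to one.
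\end{abstract}

\section{Introduction}

Matrix completion asks for a large matrix of which only a few entries have been seen. In recommendation and voting data the observations are often binary, and the problem is then called 1-bit matrix completion \citep{Davenport14}. Its frequentist theory is well developed. For a bounded $d\times d$ matrix of rank $r$ and $n$ uniformly sampled observations, the minimax rate in squared error is $rd/n$ \citep{klopp2015,alaya2019}.

The Bayesian theory has been built for modified posteriors. \citet{cottet2018} replace the likelihood by a risk. \citet{mai2024} raises the likelihood to a power $\alpha\in(0,1)$, and proves concentration at the rate $rd\log(nd)/\{(1-\alpha)n\}$ for two priors. One is a hierarchical factorization prior of the kind used since \citet{lim2007} and \citet{salakhutdinov2008}. The other is the spectral scaled Student prior of \citet{dalalyan2020}. These results rest on the fact that a fractional posterior needs only a prior mass condition \citep{walker2001,zhang2006,bhattacharya2019,alquier2020}. They say nothing about Bayes' rule itself, which is the case $\alpha=1$.

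The same restriction appears in many other analyses of heavy-tailed priors \citep{chakraborty2020,agapiou2024,castillo2024}, and it is often regarded as technical. Prior mass alone is known not to suffice when $\alpha=1$, by the examples of \citet{barron1999} in density estimation and \citet{diaconis1993} in binary regression. However, those examples fail at one exceptional distribution, and \citet{bariletto2025} argue that such failures are unlikely to arise from a sensible prior.

In this paper we show that the restriction cannot be removed in 1-bit matrix completion. For the inverse-Gamma factorization prior and for the Student prior, tuned as in \citet{mai2024}, the ordinary posterior gives exponentially small mass to a fixed Hellinger neighbourhood of a certain rank-three matrix. This persists until $n$ is nearly $d^{3/2}$, although the fractional posterior is consistent as soon as $n\gg d\log d$. We also prove a matching upper bound. Up to logarithms, the worst-case rate is
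\begin{equation}\label{eq_rate}
R_n=\min\Big\{1,\ \frac{d}{(1-\alpha)n},\ \frac{d^{3/2}}{n}\Big\}
\end{equation}
for $\alpha=1$, and whenever $1-\alpha$ is polynomially smaller than $\sqrt{d/n}$. To our knowledge, neither bound was known for $\alpha=1$.

The cause is simple to describe. Many components, each too weak to be detected, add up to something like independent Gaussian noise in every entry. Averaging over this noise changes the link function, as in logistic regression with random effects \citep{zeger1988}. A matrix of rank three under the logistic link can have rank one under the new link. The priors charge much less for the weak components than the marginal likelihood gains by dropping two strong ones, so Bayes' rule prefers the noisy explanation. Tempering prevents this, because a fractional power of the likelihood does not average in the same way.

The idea that distant distributions can mimic the truth on average is that of \citet{barron1999} and \citet{diaconis1993}. Two further steps are needed here. We must bound the marginal likelihood of a whole Hellinger ball, which contains matrices of every rank and with unbounded entries. We must also bound from below the marginal likelihood of a noise matrix of rank only about $\sqrt d$, whose entries are dependent.

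Section \ref{sec_model} gives the notation, the model and the factorization prior. Section \ref{sec_main} contains the general bounds and their consequences for that prior. Section \ref{sec_student} treats the Student prior. The proofs are in Section \ref{sec_proofs}.

\section{Notations and method}\label{sec_model}

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$, and $|x|$ for the Euclidean norm of a vector. The singular values of a matrix $M$ are $s_1(M)\ge s_2(M)\ge\cdots$. Its spectral norm is $\|M\|$, its Frobenius norm is $\|M\|_F$, its largest absolute entry is $\|M\|_\infty$, and its $i$th row is $M_i$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$ and the entrywise product is $\circ$. Real functions act on matrices entrywise.

The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{{\rm d}P}-\sqrt{{\rm d}Q})^2$. The R\'enyi divergence is $D_\alpha(P,Q)=(\alpha-1)^{-1}\log\int{\rm d}P^\alpha{\rm d}Q^{1-\alpha}$, and $H^2\le D_\alpha$ for $\alpha\in[1/2,1)$. The Kullback--Leibler divergence is $\mathcal K$.

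Limits are taken as $d\to\infty$, and inequalities are asserted for $d$ large enough. The sample size, $\alpha$ and the prior may depend on $d$. Positive constants $c,C$ may change from line to line. They depend only on the rank $r$ and on the constants in the assumptions.

\subsection{1-bit matrix completion}

We observe i.i.d.\ pairs $(\omega_1,Y_1),\dots,(\omega_n,Y_n)$ with law $P_{M^*}$. Under $P_M$, the index $\omega$ is uniform on $[d]^2$ and $Y\in\{-1,1\}$ satisfies
\[
P_M(Y=1\mid\omega)=f(M_\omega),\qquad f(x)=e^x/(1+e^x).
\]
The true matrix belongs to $\mathcal M(r)=\{M\in\mathbb R^{d\times d}:\operatorname{rank}M\le r,\ \|M\|_\infty\le1\}$. Let $L_n$ be the likelihood and put $\Lambda(M)=L_n(M)/L_n(M^*)$. For a prior $\pi$ and $\alpha\in(0,1]$, define
\[
\pi_{n,\alpha}({\rm d}M)\propto\Lambda(M)^\alpha\,\pi({\rm d}M).
\]
Thus $\pi_{n,1}$ is the ordinary posterior. We put $F^*=f(M^*)$, $H^2(M)=H^2(P_M,P_{M^*})$ and $\ell(M)=\|f(M)-F^*\|_F^2/d^2$. Since $\|M^*\|_\infty\le1$, every real matrix $M$ satisfies
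\begin{equation}\label{eq_losses}
\ell(M)/2\le H^2(M)\le6\,\ell(M)\le\|M-M^*\|_F^2/d^2 .
\end{equation}

\subsection*{Low-rank factorization prior}

The first prior is the law of $M=LR^\top$, where $L,R\in\mathbb R^{d\times K}$ and
\[
\gamma_1,\dots,\gamma_K\stackrel{iid}\sim\Gamma^{-1}(a,b),\qquad
L_i,R_j\mid\gamma\stackrel{iid}\sim\mathcal N(0,\operatorname{diag}(\gamma)).
\]
The inverse-Gamma density is proportional to $\gamma^{-a-1}e^{-b/\gamma}$. The rank is unknown, so $K$ is taken large, and a small $b$ is meant to switch off the superfluous columns.

\section{Main results}\label{sec_main}

\begin{assume}\label{as_tuning}
The shape $a>0$ is fixed, $\sqrt d\le K\le d$, and $d^{-C_0}\le b\le1/d$ for a fixed $C_0$.
\end{assume}

For $n\le d^2$, this includes the value $b\asymp\{(nd^2)^4K^2d^2\}^{-1}$ used by \citet{mai2024}. Split $[d]$ into $r$ intervals, called classes, whose sizes differ by at most one. Let $c(i)\in[r]$ be the class of $i$. The \emph{blow-up} of an $r\times r$ matrix $A$ is the $d\times d$ matrix $(A_{c(i)c(j)})_{ij}$.

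Our first theorem shows that the ordinary posterior is inconsistent.

\begin{theorem}\label{th_incons}
There are a $3\times3$ matrix $A$ with $\|A\|_\infty\le1$ and a constant $\kappa_0>0$ with the following property. Let $M^*$ be the blow-up of $A$, let $\pi$ be the factorization prior under Assumption \ref{as_tuning}, and let
\[
d(\log d)^{21}\le n\le(d/\log d)^{3/2}.
\]
Then for $\alpha=1$, and more generally for $1-d/n\le\alpha\le1$,
\[
\PP\Big[\pi_{n,\alpha}\big(H^2(M)\le\kappa_0\big)\le e^{-d}\Big]\to1 .
\]
\end{theorem}

\begin{remark}
By \eqref{eq_losses}, the posterior also abandons the ball $\|M-M^*\|_F^2\le\kappa_0d^2$. With the same data and prior, and any fixed $\alpha<1$, the fractional posterior concentrates at the rate $d\log(d)/n$ in $H^2$ \citep{mai2024}. The matrix $A$ does not depend on $d$, $n$ or the prior. As usual in matrix completion, the dimension grows with $n$, so the setting differs from the fixed-prior one of \citet{bariletto2025}.
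\end{remark}

Theorem \ref{th_incons} is a case of a general lower bound. For $\sigma>0$ and a standard normal variable $z$, put
\[
g_\sigma(t)=f^{-1}\big(\E f(t+\sigma z)\big).
\]
Given $v\in(0,1/2]^r$, let $M^0$ be the blow-up of $vv^\top$, which has rank one. The true matrix will be $M^*=g_\sigma(M^0)$. Put
\[
\theta=\|M^0\|_F/d,\qquad\zeta=\Big(\frac{d}{n\log d}\Big)^{1/2},\qquad\lambda=d\zeta .
\]
The matrices with one strong component and many weak ones form the set
\[
\mathcal S=\Big\{M:\ |s_1(M)-\theta d|\le\lambda,\ \ s_2(M)\le\lambda,\ \ \Big|\Big(\sum_{j\ge2}s_j(M)^2\Big)^{1/2}-\sigma d\Big|\le\lambda\Big\}.
\]

\begin{assume}\label{as_spectrum}
The prior is invariant under $M\mapsto O_1MO_2^\top$ for all orthogonal $O_1,O_2$. Moreover, $\pi(\mathcal S)\ge e^{-C_1d}$ for a fixed $C_1$.
\end{assume}

\begin{theorem}\label{th_lower}
For each $r\ge3$ there are $v\in(0,1/2]^r$, $\sigma_0\in(0,1]$ and $\kappa>0$ with the following property. Suppose that $\alpha\in(0,1]$, that $d(\log d)^{7r}\le n\le d^2/(\log d)^3$, and that
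\begin{equation}\label{eq_sigma}
\sigma_0^2\Big(\frac dn\Big)^{\frac12-\frac3{2r}}\le\sigma^2\le
\min\Big\{\sigma_0^2,\ \frac{d}{(1-\alpha)n},\ \frac{(d/\log d)^{3/2}}{n}\Big\}.
\end{equation}
Then $M^*=g_\sigma(M^0)$ belongs to $\mathcal M(r)$, and under Assumption \ref{as_spectrum},
\[
\PP\Big[\pi_{n,\alpha}\big(H^2(M)\le\kappa\sigma^2/2\big)\le e^{-d}\Big]\to1 .
\]
\end{theorem}

The next theorem shows that no prior with enough mass near the truth can do much worse.

\begin{assume}\label{as_mass}
We have $\pi(\|M-M^*\|_F^2\le d^2\varepsilon_n)\ge e^{-n\varepsilon_n}$, where $n\varepsilon_n\ge\log n$.
\end{assume}

\begin{theorem}\label{th_upper}
Let $d\le n\le d^2$, $\|M^*\|_\infty\le1$ and $\alpha\in[1/2,1]$. For every prior satisfying Assumption \ref{as_mass},
\[
\pi_{n,\alpha}\Big(H^2(M)>\min\Big\{\frac{4\varepsilon_n}{1-\alpha},\ 150\,d\sqrt{\frac{\varepsilon_n}{n}}\Big\}\Big)\to0\quad\text{in probability}.
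\]
\end{theorem}

The first term in the minimum is the known bound \citep{bhattacharya2019}. The second stays finite at $\alpha=1$. Together, the two theorems identify the rate \eqref{eq_rate}.

\begin{corollary}\label{cor_rate}
Let $n=\lfloor d^{1+x}\rfloor$ for a fixed $x\in(0,1)$. Let either $\alpha=1$, or $\alpha=1-d^{-y}$ for a fixed $y>x/2$. Let $\pi$ be the factorization prior under Assumption \ref{as_tuning}. For every fixed $r$ that is large enough in terms of $x$ and $y$, the following hold in probability.
\begin{enumerate}
\item[(i)] For every sequence $M^*\in\mathcal M(r)$, $\ \pi_{n,\alpha}\big(H^2(M)\le CR_n\log d\big)\to1$.
\item[(ii)] For some sequence $M^*\in\mathcal M(r)$, $\ \pi_{n,\alpha}\big(H^2(M)\le cR_n(\log d)^{-3/2}\big)\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}
Thus the ordinary posterior needs about $d^{3/2}$ observations to be consistent over $\mathcal M(r)$, and beyond that point it still loses a factor $\sqrt d$ against the minimax rate. For $x/2<y\le\min(x,1/2)$, the rate is $d/\{(1-\alpha)n\}$. So the factor $1/(1-\alpha)$ in \citet{bhattacharya2019}, \citet{alquier2020} and \citet{mai2024} is attained, up to logarithms. Little tempering is needed to avoid the problem: the choice $\alpha=1-1/\log d$ costs at most one more logarithm.
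\end{remark}

\begin{remark}
The lower bounds are worst-case statements, and we do not claim failure at a generic low-rank matrix. They concern the posterior distribution, and they do not determine the behaviour of the posterior mean. The powers of $\log d$ have not been optimized.
\end{remark}

\section{Results with a spectral scaled Student prior}\label{sec_student}

One might attribute the failure to the redundant parametrization $M=LR^\top$. The prior of \citet{dalalyan2020} is defined directly on $M$, by the density
\[
\pi_{st}(M)\propto\det(\tau^2I_d+MM^\top)^{-(d+1)} .
\]
It behaves in the same way.

\begin{theorem}\label{th_student}
Let $d^{-C_0}\le\tau\le1/d$ for a fixed $C_0$. Then Theorem \ref{th_incons} and Corollary \ref{cor_rate} hold for $\pi_{st}$ in place of the factorization prior, with the same true matrices.
\end{theorem}

\begin{remark}
This covers the choice $\tau=1/n$ of \citet{mai2024}. The proof shows that switching on $k$ weak components costs at most a factor $d^{Ck^2}$ in prior mass. The usual sieve argument \citep{ghosal2000} would instead ask for a cost exponential in $d$ for exceeding a bounded rank. No polynomially small $\tau$ closes this gap.
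\end{remark}

\section{Proofs}\label{sec_proofs}

Under the conditions on $n$ and $\sigma$ in Theorem \ref{th_lower}, we have
\begin{equation}\label{eq_scales}
\zeta\ge\frac{\log d}{\sqrt d},\qquad1\le\frac{\sigma^2}{\zeta^2}\le\sqrt{\frac d{\log d}},\qquad1-\alpha\le\frac d{n\sigma^2}\to0 .
\end{equation}
The lemmas used below are stated and proved in Section \ref{sec_lemmas}.

\subsection{Proofs for Section \ref{sec_main}}

\begin{proof}[\textbf{Proof of Theorem \ref{th_incons}}]
We check Assumption \ref{as_spectrum} for the factorization prior, for all $r,n,\sigma$ allowed in Theorem \ref{th_lower}. Write $M=\sum_{j\le K}\gamma_jg_jh_j^\top$ with independent standard Gaussian vectors $g_j,h_j$. This shows the invariance. It also shows that, given $\Sigma=\sum_j\gamma_j^2g_jg_j^\top$, the columns of $M$ are i.i.d.\ $\mathcal N(0,\Sigma)$.

Let $k$ be as in Lemma \ref{lm_gauss}, so that $k+1\le K$. Consider the event that $\gamma_1/\theta$ and $\gamma_j\sqrt k/\sigma$, for $2\le j\le k+1$, lie in $[1,1+1/d]$, and that every other $\gamma_j$ is below its median, which is at most $Cb$. Its probability is at least $(cb^a/d)^{k+1}2^{-K}\ge e^{-Cd}$. Given this event, \eqref{eq_Sigma} holds with probability at least $1/2$, with
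\[
x=\gamma_1g_1,\qquad B=(\gamma_jg_j)_{2\le j\le k+1},\qquad\tr\Sigma_0\le Cb^2Kd\le C .
\]
Lemma \ref{lm_gauss} now gives Assumption \ref{as_spectrum}. The theorem is the case $r=3$, $\sigma=\sigma_0$ of Theorem \ref{th_lower}, with $A=g_{\sigma_0}(vv^\top)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th_lower}}]
Take $v,\sigma_0$ from Lemma \ref{lm_truth}, $\delta,\mathcal G,\Omega$ from Lemma \ref{lm_test}, and $\kappa$ from Lemma \ref{lm_ball}. Put $\nu=n/d$, so that $\log d\le\nu^{1/(7r)}$ and $\nu\le d$. By \eqref{eq_sigma},
\begin{equation}\label{eq_delta}
\frac{\delta\log d}{\sigma^2}\le C(\log d)^{3/2}\nu^{-3/(2r)}\le C\nu^{-9/(7r)}\to0 .
\end{equation}
Let $\mathcal B=\{\ell\le\kappa\sigma^2\}$. It contains $\{H^2\le\kappa\sigma^2/2\}$ by \eqref{eq_losses}. Fubini's theorem and Lemmas \ref{lm_test} and \ref{lm_ball} give
\[
\E\Big[1_\Omega\int_{\mathcal B}\Lambda\dd\pi\Big]\le\pi(\mathcal B\cap\mathcal G)+d^{-10d}\le C^d\nu^{-1.15d}.
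\]
We have $\alpha\ge0.99$ by \eqref{eq_scales}. By the inequalities of Jensen and Markov, with probability tending to one,
\[
\int_{\mathcal B}\Lambda^\alpha\dd\pi\le\Big(\int_{\mathcal B}\Lambda\dd\pi\Big)^\alpha\le C^d\nu^{-1.13d}.
\]
By Lemma \ref{lm_evidence}, with probability tending to one,
\[
\int\Lambda^\alpha\dd\pi\ge c^d\zeta^{2d}=c^d(\nu\log d)^{-d}\ge c^d\nu^{-1.05d}.
\]
Hence $\pi_{n,\alpha}(\mathcal B)\le(C\nu^{-0.08})^d\le e^{-d}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th_upper}}]
Let $\pi'$ be $\pi$ conditioned on the ball in Assumption \ref{as_mass}. The variable $\int\log\Lambda\dd\pi'$ is a sum of $n$ i.i.d.\ terms. They have mean at least $-\varepsilon_n/8$ and second moment at most $\varepsilon_n$, because $f'\le1/4$ and $\log f$ is 1-Lipschitz. By the inequalities of Jensen and Chebyshev, $\int\Lambda^\alpha\dd\pi\ge e^{-3n\varepsilon_n}$ with probability at least $1-1/(n\varepsilon_n)$.

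For $\alpha<1$, we have $\E\Lambda(M)^\alpha=e^{-n(1-\alpha)D_\alpha(P_M,P_{M^*})}$. This is at most $e^{-4n\varepsilon_n}$ when $H^2(M)>4\varepsilon_n/(1-\alpha)$, which gives the first bound.

For the second, we use a collision test, in the spirit of \citet{paninski2008} and \citet{diakonikolas2018}. Put $u=25d\sqrt{\varepsilon_n/n}$. We may assume that $u\le1$, since $\ell\le1$. If the entry $(i,j)$ is observed at least twice, with first two labels $Y,Y'$, put
\[
\xi_{ij}=(1_{Y=1}-F^*_{ij})(1_{Y'=1}-F^*_{ij}).
\]
Otherwise put $\xi_{ij}=0$.

Suppose first that the sample size is Poisson with mean $n$. Then the $\xi_{ij}$ are independent, and each entry is observed at least twice with probability $q\ge n^2/(2ed^4)$. Under $P_M$, the sum $\sum\xi_{ij}$ has mean $d^2q\,\ell(M)$ and variance at most $d^2q$. Consider the test that rejects when $\sum\xi_{ij}\ge d^2qu/2$. By Bernstein's inequality, it errs with probability at most $e^{-d^2qu^2/11}\le e^{-10n\varepsilon_n}$, both under $M^*$ and under every $M$ with $\ell(M)>u$.

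Conditioning on the sample size being $n$ multiplies these errors by at most $3\sqrt n$. By Jensen's inequality,
\[
\E\Big[1_{\rm accept}\int_{\ell>u}\Lambda^\alpha\dd\pi\Big]\le(3e^{-9n\varepsilon_n})^\alpha\le3e^{-4n\varepsilon_n}.
\]
Thus $\pi_{n,\alpha}(\ell>u)\to0$ in probability, and \eqref{eq_losses} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor_rate}}]
By fact (F3) below, any $M^*\in\mathcal M(r)$ equals $UV^\top$ for some $U,V\in[-1,1]^{d\times r}$. With probability at least $d^{-C}2^{-K}$, the first $r$ of the $\gamma_j$ lie in $[1,2]$ and the others are below their median. Condition on such a $\gamma$. The first $r$ columns of $L,R$ are entrywise within $1/d$ of $U,V$ with probability at least $d^{-Cd}$. Independently, with probability at least $1/2$, the other columns contribute a matrix of squared Frobenius norm at most $Cd^2Kb^2\le Cd$. So Assumption \ref{as_mass} holds with $\varepsilon_n=Cd\log(d)/n$, and Theorem \ref{th_upper} gives (i).

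For (ii), note that $R_n\asymp(d/n)d^{m}$ with $m=\min(x,y,1/2)>x/2$, where $y=\infty$ if $\alpha=1$. Take $r\ge3$ with $m>x/2+3x/(2r)$. Then $\sigma^2=\sigma_0^2R_n(\log d)^{-3/2}$ satisfies \eqref{eq_sigma}. Assumption \ref{as_spectrum} was checked in the proof of Theorem \ref{th_incons}, so Theorem \ref{th_lower} applies.
\end{proof}

\subsection{Proofs for Section \ref{sec_student}}

\begin{proof}[\textbf{Proof of Theorem \ref{th_student}}]
It suffices to check Assumption \ref{as_mass} with $\varepsilon_n=Cd\log(d)/n$, and Assumption \ref{as_spectrum}.

Let $\rho$ be the translate of $\pi_{st}$ by $M^*\in\mathcal M(r)$. Lemmas 1 and 2 of \citet{dalalyan2020} give
\[
\int\|M-M^*\|_F^2\dd\rho\le d^2\tau^2\le1,\qquad
\mathcal K(\rho,\pi_{st})\le4r(d+1)\log(1+\|M^*\|_F/\tau)\le Cd\log d .
\]
The ball $\|M-M^*\|_F^2\le2$ has $\rho$-mass at least $1/2$. By data processing, its $\pi_{st}$-mass is at least $e^{-2\mathcal K(\rho,\pi_{st})}/4$. This gives Assumption \ref{as_mass}.

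The density $\pi_{st}$ depends only on the singular values, so it is invariant. Let $W$ be a standard $d\times d$ Wishart matrix with $d+2$ degrees of freedom. Given $\Sigma=\tau^2W^{-1}$, let the columns of $M$ be i.i.d.\ $\mathcal N(0,\Sigma)$. Integrating out $W$ shows that $M\sim\pi_{st}$.

Let $m=k+1$, with $k$ as in Lemma \ref{lm_gauss}. Partition $W$ so that $W_{22}$ is $m\times m$. Then
\[
W^{-1}=\begin{pmatrix}W_{11}^{-1}&0\\0&0\end{pmatrix}+GS^{-1}G^\top,\qquad
G=\begin{pmatrix}-W_{11}^{-1}W_{12}\\I_m\end{pmatrix},\qquad S=W_{22}-W_{21}W_{11}^{-1}W_{12}.
\]
The matrix $S$ is standard Wishart with $m+2$ degrees of freedom, and is independent of $(W_{11},W_{12})$. Given $W_{11}$, the columns of $W_{12}$ are $\mathcal N(0,W_{11})$, and $\E W_{11}^{-1}=I/(m+1)$ \citep[Section 3.2]{muirhead1982}. By Markov's inequality, with probability at least $1/2$,
\[
\tr W_{11}^{-1}\le4d,\qquad I\preceq G^\top G\preceq5dI .
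\]

Condition on such a pair $(W_{11},W_{12})$. Put $T=(G^\top G)^{1/2}$ and
\[
\Gamma=\operatorname{diag}(\theta,\sigma/\sqrt k,\dots,\sigma/\sqrt k),\qquad S_0=\tau^2d^{-1}T\Gamma^{-2}T .
\]
The eigenvalues of $S_0$ lie in $[d^{-C},1]$. Hence the set $\{S:S_0/(1+1/d)\preceq S\preceq S_0\}$ contains a cube of side $d^{-C}$ in dimension $m(m+1)/2$. On this set, the Wishart density satisfies
\[
\frac{(\det S)^{1/2}e^{-\tr S/2}}{2^{m(m+2)/2}\,\Gamma_m(1+m/2)}\ge d^{-Cm^2},
\]
where $\Gamma_m$ is the multivariate gamma function. So the set has probability at least $d^{-Cm^2}\ge e^{-Cd}$.

On this set, $d\Gamma^2\preceq\tau^2TS^{-1}T\preceq(d+1)\Gamma^2$. The matrix $GT^{-1}$ has orthonormal columns. Therefore \eqref{eq_Sigma} holds with $(x,B)=\sqrt d\,GT^{-1}\Gamma$ and $\tr\Sigma_0\le4d\tau^2+\tr\Gamma^2\le C$. Lemma \ref{lm_gauss} completes the proof.
\end{proof}

\subsection{Lemmas}\label{sec_lemmas}

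We use three standard facts.

\begin{itemize}
\item[(F1)] Give a product of copies of $SO(m)$ the Haar measure and the Frobenius metric. It satisfies a logarithmic Sobolev inequality with constant $C/m$ \citep[Chapter 5]{meckes2019}. So a centred $L$-Lipschitz function is sub-Gaussian with variance proxy $CL^2/m$. Moreover, by \citet[Theorem 2.1]{bobkov1999}, every smooth $\Phi$ satisfies $\E e^{\Phi-\E\Phi}\le\E e^{C|\nabla\Phi|^2/m}$.
\item[(F2)] Let $U$ be a uniformly distributed $d\times r$ matrix with orthonormal columns, and let $d/2\le m\le d-r-1$. Any $m$ of its rows have a joint density bounded by $d^{mr/2}$, by the explicit formula in \citet[Chapter 7]{eaton1989}. So they lie in a given Frobenius ball of radius $t$ with probability at most $(Ct)^{mr}$.
\item[(F3)] A finite family of vectors spanning a space of dimension $q$ contains $q$ vectors of which all the others are combinations with coefficients in $[-1,1]$. Indeed, choose a basis of maximal volume and apply Cramer's rule.
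\end{itemize}

\begin{lemma}\label{lm_truth}
There are $v\in(0,1/2]^r$ and $\sigma_0\in(0,1]$ such that, for $0<\sigma\le\sigma_0$, the matrix $A_\sigma=g_\sigma(vv^\top)$ satisfies $\|A_\sigma\|_\infty\le1$, $\|A_\sigma-vv^\top\|_\infty\le C\sigma^2$ and $s_r(A_\sigma)\ge c\sigma^2$.
\end{lemma}

\begin{proof}
Since $f''(t)/f'(t)=-\tanh(t/2)$, Taylor's formula gives
\[
A_\sigma=vv^\top-\tfrac12\sigma^2T+O(\sigma^4),\qquad T=\tanh(vv^\top/2).
\]
Suppose that the compression $T_\perp$ of $T$ to $v^\perp$ is invertible. In the decomposition $\mathbb Rv\oplus v^\perp$, the Schur complement of $A_\sigma$ is $-\sigma^2T_\perp/2+O(\sigma^4)$. So $\|A_\sigma^{-1}\|\le C\sigma^{-2}$ for small $\sigma$.

To make $T_\perp$ invertible, take $v=\epsilon u$, where $u$ has distinct positive coordinates. In the series $\tanh(t/2)=\sum_{j\ge0}c_jt^{2j+1}$, no $c_j$ vanishes. Let $u_j$ be the projection on $u^\perp$ of the entrywise power $u^{2j+1}$. Then $T_\perp=\sum_{j\ge1}c_j\epsilon^{4j+2}u_ju_j^\top$. By the Cauchy--Binet formula, the lowest power of $\epsilon$ in $\det T_\perp$ has coefficient $c_1\cdots c_{r-1}\det(u_1,\dots,u_{r-1})^2$. This is nonzero, because $u,u^3,\dots,u^{2r-1}$ are linearly independent by Vandermonde's formula. So any small $\epsilon$ works.
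\end{proof}

From now on, $M^*=g_\sigma(M^0)$, and $n,\alpha,\sigma$ are as in Theorem \ref{th_lower}. The next two lemmas bound the marginal likelihood near the truth. Let $\varphi(t)=\max(-1,\min(t,1))$, and let $\mathcal R$ be the set of $d\times d$ matrices $N$ with rank at most $2r$ and $\|N\|_F\le6d$.

\begin{lemma}\label{lm_test}
Let $\delta^2=C_2d\log(d)/n$ for a large enough constant $C_2$, and let
\[
\mathcal G=\big\{M:\ |\langle\varphi(N),f(M)-F^*\rangle|\le d\delta\|N\|_F+d^2\delta^2\ \text{ for all }N\in\mathcal R\big\}.
\]
There is an event $\Omega$ with $\PP(\Omega)\to1$ and $P_M^n(\Omega)\le d^{-10d}$ for all $M\notin\mathcal G$.
\end{lemma}

\begin{proof}
Let $\hat F_{ij}$ be $d^2/n$ times the number of observations equal to $((i,j),1)$. Fix $N$. Under any $P_M^n$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
\[
|\langle\varphi(N),\hat F-f(M)\rangle|\le d\|N\|_F\sqrt{2t/n}+2d^2t/n .
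\]
Rounding the two factors of $N$ shows that $\mathcal R$ has a $d^{-2}$-net of size $d^{Cd}$ in Frobenius norm. Passing to the net changes the left side by at most $2$, whereas $d^2\delta^2\ge d$. Taking $t=Cd\log d$, we see that the event
\[
\Omega_M=\big\{2|\langle\varphi(N),\hat F-f(M)\rangle|\le d\delta\|N\|_F+d^2\delta^2\ \text{ for all }N\in\mathcal R\big\}
\]
has $P_M^n$-probability at least $1-d^{-10d}$. Put $\Omega=\Omega_{M^*}$. If $M\notin\mathcal G$, then $\Omega\cap\Omega_M=\emptyset$.
\end{proof}

\begin{lemma}\label{lm_ball}
There is $\kappa>0$, depending only on $r$, such that every probability measure $\pi$ that is invariant under left multiplication by orthogonal matrices satisfies
\[
\pi\big(\mathcal G\cap\{\ell\le\kappa\sigma^2\}\big)\le C^d\Big(\frac{\delta\log d}{\sigma^2}\Big)^{0.9rd}+d^{-10d}.
\]
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\kappa$. Put $\eta=1/(100r^2)$. Call an entry \emph{large} if its absolute value exceeds $2$. Let $J(M)$ be the set of columns of $M$ with at most $\eta d$ large entries. Each large entry contributes at least $c$ to $d^2\ell(M)$. So, for small $\kappa$, the bound $\ell(M)\le\kappa\sigma^2$ implies $|J(M)|\ge(1-\eta)d$.

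Fix a set $J$ of at least this size. There are at most $2^d$ choices. Let
\[
\mathcal A=\{M\in\mathcal G:\ \ell(M)\le\kappa\sigma^2,\ J(M)=J\},
\]
and let $M^J$ denote $M$ with the columns outside $J$ set to zero. By invariance, it suffices to bound $\PP(O\tilde M\in\mathcal A)$ for a fixed matrix $\tilde M$. For each $\tilde M$, we may take $O$ to be Haar distributed on either $O(d)$ or $SO(d)$, since $O(d)$ is a union of two cosets of $SO(d)$. The two cases below depend only on the singular values of $\tilde M^J$, which $O$ does not change. Put $\lambda_0=d\sigma^2/\log d$.

\medskip\noindent\emph{Case 1: $s_r(\tilde M^J)\ge\lambda_0$.} We show that membership of $\mathcal A$ nearly determines $r$ singular vectors.

Let $U_0$ contain the first $r$ left singular vectors of $\tilde M^J$, and put $U=OU_0$. Choose measurably a product $Q(U)$ of at most $r$ reflections with $Q(U)U_0=U$. Then $O=Q(U)O'$, where $O'$ fixes $U_0$ and is independent of $U$. Condition on $O'$.

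Suppose that two values $U,U'$ give matrices $M,M'\in\mathcal A$, and put $N=M^J-M'^J$. Since $Q(U)-I$ has rank at most $r$, the matrix $N$ has rank at most $2r$. Multiplying $N$ by the first $r$ right singular vectors of $\tilde M^J$ shows that
\begin{equation}\label{eq_rows}
|N_i|\ge\lambda_0|U_i-U_i'|\quad\text{for all }i .
\end{equation}

Let $h_1,\dots,h_d$ be the diagonal entries of the projection on the row space of $N$. They vanish outside $J$, their sum is at most $2r$, and $N_{ij}^2\le h_j|N_i|^2$. Call $(i,j)$ \emph{bad} if $j\in J$ and $M_{ij}$ or $M'_{ij}$ is large. The sum of $h_j$ over all bad pairs is at most $4r\eta d$. So there are at most $8r\eta d$ rows in which this sum exceeds $1/2$. Choose a set $I$ of $\lceil0.9d\rceil$ other rows, and let $N'$ be $N$ with the rows outside $I$ set to zero.

At least half of $\|N'\|_F^2$ comes from pairs that are not bad. On these pairs $|N'_{ij}|\le4$, so $N'\in\mathcal R$. As $f$ is increasing, each term $\varphi(N'_{ij})\{f(M_{ij})-f(M'_{ij})\}$ is nonnegative. It is at least $cN_{ij}'^2$ when $(i,j)$ is not bad. Since $M,M'\in\mathcal G$,
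\[
c\|N'\|_F^2\le\langle\varphi(N'),f(M)-f(M')\rangle\le2d\delta\|N'\|_F+2d^2\delta^2 .
\]
Hence $\|N'\|_F\le Cd\delta$. By \eqref{eq_rows}, the restrictions of $U$ and $U'$ to the rows in $I$ are within Frobenius distance $C\delta\log(d)/\sigma^2$.

Fix one admissible $U'$, if there is any. By (F2), \eqref{eq_delta} and a union bound over $I$,
\[
\PP(O\tilde M\in\mathcal A)\le C^d(\delta\log(d)/\sigma^2)^{0.9rd}.
\]

\medskip\noindent\emph{Case 2: $s_r(\tilde M^J)<\lambda_0$.} We show that $\PP(O\tilde M\in\mathcal A)\le d^{-11d}$.

Take $O$ in $SO(d)$, and condition on the images of the first $r-1$ left singular vectors of $\tilde M^J$. Then $(O\tilde M)^J=L+R$, where $L$ is fixed and has rank at most $r-1$. The remainder is $R=O'R_0$, where $R_0$ is fixed, $\|R_0\|\le\lambda_0$, and $O'$ is a Haar rotation of a space of dimension $d-r+1$ containing the columns of $R_0$. Suppose that the conditional probability of $\mathcal A$ exceeds $d^{-11d}$.

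For 1-Lipschitz functions $\phi_{ij}$, the average $d^{-2}\sum\phi_{ij}(R_{ij})$ is $(\sigma^2/\log d)$-Lipschitz in $O'$. By (F1), it differs from its mean by more than $\kappa\sigma^2$ with probability at most $2e^{-c\kappa^2d\log^2d}<d^{-11d}$. So its mean is within $\kappa\sigma^2$ of a value that it takes on $\mathcal A$. Indicators of rectangles belong to $\mathcal R$, and $\delta=o(\sigma^2)$ by \eqref{eq_delta}. Therefore, for all $I\subset[d]$ and $J'\subset J$,
\begin{align}
\sum_{[d]\times J}\E\{f(L_{ij}+R_{ij})-F^*_{ij}\}^2&\le2\kappa\sigma^2d^2,\label{eq_second}\\
\Big|\sum_{I\times J'}\{\E f(L_{ij}+R_{ij})-F^*_{ij}\}\Big|&\le2\kappa\sigma^2d^2.\label{eq_first}
\end{align}

Each $R_{ij}$ is distributed as a multiple of a coordinate of a uniform unit vector. It is symmetric, and $\E R_{ij}^4\le3(\E R_{ij}^2)^2$. By the Paley--Zygmund inequality, with probability at least $3/32$,
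\[
|L_{ij}+R_{ij}-M^*_{ij}|\ge|L_{ij}-M^*_{ij}|+\tfrac12(\E R_{ij}^2)^{1/2}.
\]
Put $e_{ij}=\min\{1,(L_{ij}-M^*_{ij})^2+\E R_{ij}^2\}$. Then \eqref{eq_second} gives $\sum_{[d]\times J}e_{ij}\le C\kappa\sigma^2d^2$.

A large entry of $L$ has $e_{ij}=1$. Let $I$ be the set of rows of $L$ with at most $\eta d$ large entries. For small $\kappa$, we have $|I|\ge(1-\eta)d$. Apply (F3) to these rows. Remove from $J$ the columns in which one of the chosen rows is large, and call the remaining set $J'$. Then $|J'|\ge(1-r\eta)d$, and $|L_{ij}|\le2r$ on $I\times J'$. On this rectangle,
\[
\big|\E f(L_{ij}+R_{ij})-F^*_{ij}-f'(M^*_{ij})(L_{ij}-M^*_{ij})\big|\le Ce_{ij}.
\]
This follows from Taylor's formula when $e_{ij}<1$, and from boundedness when $e_{ij}=1$.

Both $I$ and $J'$ meet each class in at least $d/(2r)$ indices. Let $\bar L$ be the $r\times r$ matrix of averages of $L$ over the resulting blocks of $I\times J'$. The matrix $M^*$ is constant on each block. So the last display and \eqref{eq_first}, applied to each block, give $\|\bar L-A_\sigma\|\le C\kappa\sigma^2$. But $\bar L$ has rank at most $r-1$. For small $\kappa$, this contradicts Lemma \ref{lm_truth}.

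Summing the two bounds over $J$ proves the lemma.
\end{proof}

We turn to the marginal likelihood of the noisy matrices. Put
\[
W(M)=\frac{f(M)-F^*}{\sqrt{F^*(1-F^*)}}\quad\text{(entrywise)},\qquad\chi(M,M')=\frac{\langle W(M),W(M')\rangle}{d^2}.
\]
Applying Jensen's inequality to $\log\Lambda$ would lose a term of order $n\sigma^2$, which is too much. The next lemma shows that a second-moment bound suffices, even an exponentially large one.

\begin{lemma}\label{lm_replica}
Let $\rho$ be a probability measure on $\{\|M\|_\infty\le B\}$, where $B\ge1$. There is an absolute constant $C_3\ge1$ such that
\[
-\E\log\int\Lambda\dd\rho\le4\Psi,\qquad\Psi=\log\iint e^{2C_3Bn|\chi|}\dd\rho\dd\rho .
\]
\end{lemma}

\begin{proof}
Let $\Lambda_t$ be the likelihood ratio of the first $t$ observations. Put $Z_t=\int\Lambda_t\dd\rho$, ${\rm d}\rho_t=\Lambda_t\dd\rho/Z_t$ and $K_t=-\E\log Z_t$. The increment $K_{t+1}-K_t$ is the expected average over entries of the Bernoulli divergence $\mathcal K(F^*_{ij},q_{ij})$, where $q=\int f(M)\dd\rho_t$.

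If $q_{ij}\in[f(-2),f(2)]$, this divergence is at most $C(q_{ij}-F^*_{ij})^2$. Otherwise, $|q_{ij}-F^*_{ij}|\ge c$ and the divergence is at most $B+1$. Hence
\[
K_{t+1}-K_t\le C_3B\,\E\iint\chi\dd\rho_t\dd\rho_t .
\]
By Jensen's inequality,
\[
C_3Bn\iint\chi\dd\rho_t\dd\rho_t\le\log\iint\Lambda_t(M)\Lambda_t(M')e^{C_3Bn\chi}\dd\rho\dd\rho-2\log Z_t .
\]
Since $\E\Lambda_t(M)\Lambda_t(M')=(1+\chi)^t$, the right side has expectation at most $\Psi+2K_t$. Thus $K_{t+1}-K_t\le(\Psi+2K_t)/n$. As $K_0=0$, it follows that $\Psi+2K_n\le(1+2/n)^n\Psi\le e^2\Psi$.
\end{proof}

Write $M^0=\theta d\,ww^\top$, where $w$ is a unit vector. It is constant on classes, and $\|w\|_\infty\le C/\sqrt d$. Call a matrix $S$ \emph{weak} if $Sw=S^\top w=0$, $\|S\|\le\lambda$ and $|\,\|S\|_F-\sigma d|\le\lambda$. Let $SO(w^\perp)$ be the group of rotations fixing $w$.

\begin{lemma}\label{lm_overlap}
Let $S,S'$ be weak, and let $O_1,\dots,O_4$ be independent and Haar distributed on $SO(w^\perp)$. Put
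\[
G=O_1SO_2^\top,\quad G'=O_3S'O_4^\top,\quad X=W(M^0+G),\quad X'=W(M^0+G').
\]
If $0\le\beta\le cd/\lambda^2$, and $\Xi$ is a fixed matrix with $\|\Xi\|_F\le C\lambda$, then
\[
\E e^{\beta|\langle\Xi,X'\rangle|}\le e^{Cd},\qquad\E e^{\beta|\langle X,X'\rangle|}\le e^{Cd}.
\]
\end{lemma}

\begin{proof}
Write $X_{ij}=\psi_{ij}(G_{ij})$. The functions $\psi_{ij}$ and their first two derivatives are bounded by $C$, and they depend on $(i,j)$ only through the classes. In particular, $G,G',X,X'$ are $C\lambda$-Lipschitz functions of the rotations, in Frobenius norm.

\medskip\noindent\emph{Step 1: the means.} The entry $G_{ij}$ has the law of $\vartheta z_1$, where
\[
\vartheta=(1-w_i^2)^{1/2}(1-w_j^2)^{1/2}\,|S\xi|/|z| .
\]
Here $z$ is standard Gaussian in $\mathbb R^{d-1}$, and $\xi$ is an independent uniform unit vector in $w^\perp$. We have $\E|S\xi|^2=\|S\|_F^2/(d-1)$, and $\operatorname{Var}|S\xi|\le C\lambda^2/d$ by (F1). So $\E(\vartheta-\sigma)^2\le C(\zeta^2+1/d)\le C\zeta^2$. The definition of $g_\sigma$ says that $\E\psi_{ij}(\sigma z_1)=0$. Hence
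\begin{equation}\label{eq_moments}
|\E X_{ij}|\le C\zeta,\qquad\E X_{ij}^2\le C\sigma^2,
\end{equation}
and likewise for $X'$. Thus $\|\E X\|_F$ and $\|\E X'\|_F$ are at most $C\lambda$.

The variable $\langle\Xi,X'\rangle$ therefore has mean $O(\lambda^2)$ and is $C\lambda^2$-Lipschitz, so (F1) gives the first claim. For $\Phi=\langle X,X'\rangle$, we obtain $|\E\Phi|\le C\lambda^2$.

\medskip\noindent\emph{Step 2: the gradient at a typical point.} Put $Z=\psi'(G)\circ X'$ and $Z'=\psi'(G')\circ X$. Differentiating along each of the four rotations gives
\[
|\nabla\Phi|\le\Theta:=\|ZG^\top\|_F+\|G^\top Z\|_F+\|Z'G'^\top\|_F+\|G'^\top Z'\|_F .
\]
Let $V_i$ be the second-moment matrix of the row $X_i'$. By (F1) and \eqref{eq_moments}, $\|V_i\|\le C\lambda^2/d+Cd\zeta^2\le C\lambda^2/d$.

Even permutations within classes belong to $SO(w^\perp)$, so they preserve the law of $X'_i$. Hence $V_i$ is the sum of a block-constant matrix and a diagonal matrix that is constant on classes. The latter has entries at most $C\sigma^2$, by \eqref{eq_moments}. Let $P$ be the rank-$r$ projection on the vectors that are constant on classes. Then $V_i$ commutes with $P$, and
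\[
V_i\preceq C\sigma^2I+C(\lambda^2/d)P .
\]
Put $\Delta_i=\operatorname{diag}(\psi'_{ij}(G_{ij}))_j$. As $G$ and $X'$ are independent,
\[
\E\|ZG^\top\|_F^2=\sum_i\E\tr(G\Delta_iV_i\Delta_iG^\top)\le Cd\,(\sigma^4d^2+\lambda^4/d)\le C\lambda^4 .
\]
The last step uses $\sigma^4\le d\zeta^4$, from \eqref{eq_scales}. The other three terms of $\Theta$ are bounded in the same way.

Next, $\|\E Z\|\le C\lambda$ by \eqref{eq_moments}, and $Z$ is $C\lambda$-Lipschitz. Apply (F1) to $x^\top Zy$, with $x,y$ in a $1/4$-net of the sphere of size $9^d$. This gives $\|Z\|\le C\lambda$ with probability at least $1-e^{-d}$, and likewise for $Z'$. So the set of rotations
\[
\mathcal H=\{\Theta\le C\lambda^2,\ \|Z\|+\|Z'\|\le C\lambda\}
\]
has probability at least $1/2$.

\medskip\noindent\emph{Step 3: the gradient everywhere.} Let $t$ be the distance to $\mathcal H$, and mark values at a nearest point of $\mathcal H$ with a tilde. Then
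\[
\|ZG^\top\|_F\le\|Z-\tilde Z\|_F\|G\|+\|\tilde Z\|\,\|G-\tilde G\|_F+\|\tilde Z\tilde G^\top\|_F\le C\lambda^2(1+t).
\]
The other terms are alike, so $|\nabla\Phi|\le C\lambda^2(1+t)$ everywhere. The function $t$ is 1-Lipschitz with median zero, so $\E e^{cdt^2}\le C$. By the last part of (F1),
\[
\E e^{\pm\beta(\Phi-\E\Phi)}\le\E e^{C\beta^2\lambda^4(1+t^2)/d}\le e^{Cd},
\]
provided that $\beta\lambda^2/d$ is small enough. With Step 1, this proves the second claim.
\end{proof}

\begin{lemma}\label{lm_evidence}
Under Assumption \ref{as_spectrum}, $\int\Lambda^\alpha\dd\pi\ge c^d\zeta^{2d}$ with probability tending to one.
\end{lemma}

\begin{proof}
Condition $\pi$ on $\mathcal S$. By invariance, we can write
\[
M=Q(u_1)(s_1ww^\top+G)Q(u_2)^\top,\qquad G=O_1SO_2^\top .
\]
Here $u_1,u_2$ are uniform unit vectors, $Q(u)$ is the plane rotation taking $w$ to $u$, and $O_1,O_2$ are Haar distributed on $SO(w^\perp)$. These four variables are independent of each other and of $(s_1,S)$. We have $|s_1-\theta d|\le\lambda$, and $S$ is weak. Reflections of $w^\perp$ have been absorbed into $S$.

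Condition further on $|u_1-w|\le\zeta$ and $|u_2-w|\le\zeta$. Each of these events has probability at least $(\zeta/3)^d$. Call the resulting law $\rho_0$. Under $\rho_0$, we have $\|Q(u_l)-I\|_F\le\sqrt2\zeta$, so
\begin{equation}\label{eq_close}
\|M-M^0-G\|_F\le C\lambda,\qquad\|M-M^*\|_F\le C\sigma d .
\end{equation}

We next bound the entries. The component of $u_l$ orthogonal to $w$ has a uniform direction and length at most $\zeta\le(\log d)^{-1/2}$. So $\|u_l\|_\infty\le C/\sqrt d$ with probability tending to one. Given $u_1,u_2$ and $S$, each entry of $Q(u_1)GQ(u_2)^\top$ is distributed as $\xi'^\top S\xi$ times a number in $[0,1]$, where $\xi,\xi'$ are independent uniform unit vectors in $w^\perp$. By (F1), outside an event of probability $d^{-3}$, we have $|S\xi|\le C\sqrt d$ and $|\xi'^\top S\xi|\le C\sqrt{\log d}$.

Thus $\|M\|_\infty\le B:=C\sqrt{\log d}$ with $\rho_0$-probability at least $1/2$. Let $\rho$ be $\rho_0$ conditioned on this event. Then, as measures,
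\begin{equation}\label{eq_dom}
\rho\le2\rho_0,\qquad\pi\ge c^d\zeta^{2d}\rho .
\end{equation}

Let $M,M'$ be independent draws from $\rho_0$. By \eqref{eq_close}, $W(M)=X+\Xi$ and $W(M')=X'+\Xi'$, where $X,X'$ are as in Lemma \ref{lm_overlap} and $\|\Xi\|_F,\|\Xi'\|_F\le C\lambda$. Hence
\[
d^2|\chi|\le|\langle X,X'\rangle|+|\langle\Xi,X'\rangle|+|\langle X,\Xi'\rangle|+C\lambda^2 .
\]
Here $\Xi$ is independent of $X'$, and $\Xi'$ of $X$. The number $\beta=2C_3Bn/d^2$ satisfies $\beta\lambda^2/d\le C/\sqrt{\log d}$. So Lemma \ref{lm_overlap} applies with $3\beta$, conditionally on $S,S'$. H\"older's inequality and \eqref{eq_dom} give $\Psi\le Cd$ in Lemma \ref{lm_replica}. Therefore $\E\log\int\Lambda\dd\rho\ge-Cd$.

Changing one observation changes $\log\int\Lambda\dd\rho$ by at most $CB$. By McDiarmid's inequality, $\int\Lambda\dd\rho\ge e^{-Cd}$ outside an event of probability $e^{-cd^2/(n\log d)}$, which tends to zero.

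It remains to treat $\alpha<1$. By \eqref{eq_close}, $\E\Lambda(M)^2=(1+\chi(M,M))^n\le e^{Cn\sigma^2}$ on the support of $\rho$. So $\int\Lambda^2\dd\rho\le e^{d+Cn\sigma^2}$ with probability tending to one. Since $(1-\alpha)n\sigma^2\le d$, H\"older's inequality gives
\[
\int\Lambda^\alpha\dd\rho\ge\Big(\int\Lambda\dd\rho\Big)^{2-\alpha}\Big(\int\Lambda^2\dd\rho\Big)^{-(1-\alpha)}\ge e^{-Cd}.
\]
The lemma follows from \eqref{eq_dom}.
\end{proof}

The last lemma is the criterion used for both priors.

\begin{lemma}\label{lm_gauss}
Let $k=\lceil10^4\sigma^2/\zeta^2\rceil$, so that $k\le C\sqrt{d/\log d}$. Suppose that under $\pi$, given a random matrix $\Sigma$, the columns of $M$ are i.i.d.\ $\mathcal N(0,\Sigma)$. Suppose also that, with probability at least $e^{-Cd}$, we have $\Sigma=xx^\top+BB^\top+\Sigma_0$, where $B\in\mathbb R^{d\times k}$, $\Sigma_0\succeq0$ and
\begin{equation}\label{eq_Sigma}
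\big||x|-\theta\sqrt d\big|\le C,\quad\big|\|B\|_F-\sigma\sqrt d\big|\le C,\quad\|B\|\le4\sigma\sqrt{d/k},\quad\tr\Sigma_0\le C .
\end{equation}
Then $\pi(\mathcal S)\ge e^{-Cd}$.
\end{lemma}

\begin{proof}
Given such a $\Sigma$, write $M=xz^\top+N$ with $N=BZ+\Sigma_0^{1/2}Z_0$, where $z,Z,Z_0$ have independent standard normal entries. By Gaussian concentration, with probability at least $1/2$,
\[
|x||z|=\theta d+O(\sqrt d),\quad\|BZ\|_F=\sigma d+O(\sqrt d),\quad\|Z\|\le2\sqrt d,\quad\|\Sigma_0^{1/2}Z_0\|_F=O(\sqrt d).
\]
We have $\sqrt d=o(\lambda)$ by \eqref{eq_scales}, and $8\sigma d/\sqrt k\le0.08\lambda$. So $\|N\|\le\lambda/10$ and $\|N\|_F=\sigma d+o(\lambda)$. Weyl's inequality gives the conditions on $s_1(M)$ and $s_2(M)$.

Finally, $(\sum_{j\ge2}s_j(M)^2)^{1/2}$ is the Frobenius distance from $M$ to the matrices of rank at most one. It is at most $\|N\|_F$. It is at least the distance from $N$ to the matrices of rank at most two, and hence at least $\|N\|_F-2\|N\|$. Thus $M\in\mathcal S$.
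\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agapiou and Castillo(2024)]{agapiou2024} Agapiou, S., Castillo, I.: Heavy-tailed Bayesian nonparametric adaptation. Ann. Statist. 52 (2024). arXiv:2308.04916

\bibitem[Alaya and Klopp(2019)]{alaya2019} Alaya, M.Z., Klopp, O.: Collective matrix completion. J. Mach. Learn. Res. 20(148) (2019)

\bibitem[Alquier and Ridgway(2020)]{alquier2020} Alquier, P., Ridgway, J.: Concentration of tempered posteriors and of their variational approximations. Ann. Statist. 48, 1475--1497 (2020)

\bibitem[Bariletto and Walker(2025)]{bariletto2025} Bariletto, N., Walker, S.G.: On a necessary condition for posterior inconsistency. arXiv:2510.18126 (2025)

\bibitem[Barron et~al.(1999)]{barron1999} Barron, A., Schervish, M.J., Wasserman, L.: The consistency of posterior distributions in nonparametric problems. Ann. Statist. 27, 536--561 (1999)

\bibitem[Bhattacharya et~al.(2019)]{bhattacharya2019} Bhattacharya, A., Pati, D., Yang, Y.: Bayesian fractional posteriors. Ann. Statist. 47, 39--66 (2019)

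\bibitem[Bobkov and G\"otze(1999)]{bobkov1999} Bobkov, S.G., G\"otze, F.: Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. 163, 1--28 (1999)

\bibitem[Castillo and Egels(2024)]{castillo2024} Castillo, I., Egels, P.: Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369 (2024)

\bibitem[Chakraborty et~al.(2020)]{chakraborty2020} Chakraborty, A., Bhattacharya, A., Mallick, B.K.: Bayesian sparse multiple regression for simultaneous rank reduction and variable selection. Biometrika 107, 205--221 (2020)

\bibitem[Cottet and Alquier(2018)]{cottet2018} Cottet, V., Alquier, P.: 1-bit matrix completion: PAC-Bayesian analysis of a variational approximation. Mach. Learn. 107, 579--603 (2018)

\bibitem[Dalalyan(2020)]{dalalyan2020} Dalalyan, A.S.: Exponential weights in multivariate regression and a low-rankness favoring prior. Ann. Inst. H. Poincar\'e Probab. Statist. 56, 1465--1483 (2020)

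\bibitem[Davenport et~al.(2014)]{Davenport14} Davenport, M.A., Plan, Y., van den Berg, E., Wootters, M.: 1-bit matrix completion. Inf. Inference 3, 189--223 (2014)

\bibitem[Diaconis and Freedman(1993)]{diaconis1993} Diaconis, P., Freedman, D.A.: Nonparametric binary regression: a Bayesian approach. Ann. Statist. 21, 2108--2137 (1993)

\bibitem[Diakonikolas et~al.(2018)]{diakonikolas2018} Diakonikolas, I., Gouleakis, T., Peebles, J., Price, E.: Sample-optimal identity testing with high probability. In: ICALP (2018)

\bibitem[Eaton(1989)]{eaton1989} Eaton, M.L.: Group Invariance Applications in Statistics. Institute of Mathematical Statistics (1989)

\bibitem[Ghosal et~al.(2000)]{ghosal2000} Ghosal, S., Ghosh, J.K., van der Vaart, A.W.: Convergence rates of posterior distributions. Ann. Statist. 28, 500--531 (2000)

\bibitem[Klopp et~al.(2015)]{klopp2015} Klopp, O., Lafond, J., Moulines, \'E., Salmon, J.: Adaptive multinomial matrix completion. Electron. J. Statist. 9, 2950--2975 (2015)

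\bibitem[Lim and Teh(2007)]{lim2007} Lim, Y.J., Teh, Y.W.: Variational Bayesian approach to movie rating prediction. In: KDD Cup and Workshop, 15--21 (2007)

\bibitem[Mai(2024)]{mai2024} Mai, T.T.: Concentration properties of fractional posterior in 1-bit matrix completion. arXiv preprint (April 2024)

\bibitem[Meckes(2019)]{meckes2019} Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)

\bibitem[Muirhead(1982)]{muirhead1982} Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley (1982)

\bibitem[Paninski(2008)]{paninski2008} Paninski, L.: A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inform. Theory 54, 4750--4755 (2008)

\bibitem[Salakhutdinov and Mnih(2008)]{salakhutdinov2008} Salakhutdinov, R., Mnih, A.: Bayesian probabilistic matrix factorization using Markov chain Monte Carlo. In: ICML, 880--887 (2008)

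\bibitem[Walker and Hjort(2001)]{walker2001} Walker, S., Hjort, N.L.: On Bayesian consistency. J. R. Stat. Soc. B 63, 811--821 (2001)

\bibitem[Zeger et~al.(1988)]{zeger1988} Zeger, S.L., Liang, K.-Y., Albert, P.S.: Models for longitudinal data: a generalized estimating equation approach. Biometrics 44, 1049--1060 (1988)

\bibitem[Zhang(2006)]{zhang2006} Zhang, T.: From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann. Statist. 34, 2180--2210 (2006)

\end{thebibliography}
\end{document}
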